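# Floating-Point Convergence of TFQMR with a Randomized Start for Diagonalizable Matrices with Separated Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund used quasi-kernel polynomials to obtain the first convergence theorem for the transpose-free quasi-minimal residual algorithm (TFQMR). His bound assumes exact arithmetic and contains a condition number generated by the iteration itself. We prove an a priori bound that holds under worst-case rounding errors, provided that the starting vectors receive a small random perturbation. Let the coefficient matrix be diagonalizable and of norm at most one. Let $\Theta$ bound its order, the number of steps, the norms of its spectral projectors, and the reciprocal distances of its distinct eigenvalues from each other and from zero. Then, with probability at least $1-1/\Theta$ and with $O(\log\Theta)$ guard digits, TFQMR does not break down, and it attains the minimax bound for small disks about the eigenvalues up to a power of $\Theta$. The rate is sharp for the underlying CGS residuals. For arbitrary nonsingular matrices, a pseudospectral bound follows if the matrix is also perturbed. With the standard start, the theorem is false.

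## §1. Introduction

The usual benchmark for a polynomial-based iteration for a nonsingular $N\times N$ system

$$Ax=b \tag{1}$$

is the constrained approximation problem

$$\varepsilon_m(K):=\min_{\psi\in\mathcal P_m:\ \psi(0)=1}\ \max_{z\in K}|\psi(z)|. \tag{2}$$

Here $\mathcal P_m$ is the set of polynomials of degree at most $m$, and $K$ is a compact set containing the spectrum $\lambda(A)$. For diagonalizable $A$, GMRES [18] reduces the residual by the factor (2) in $m$ steps, up to the condition number of the eigenvectors. Optimal methods, however, generally need long recurrences [6]. This led to Lanczos-based methods with fixed work and storage per step, among them CGS [21], QMR [9], and TFQMR [8].

Freund [7, Theorem 6] showed that the TFQMR residuals satisfy

$$\|b-Ax_m\|\le \|b-Ax_0\|\,\kappa_2(S)\sqrt{m+1}\min_{\psi\in\mathcal P_m:\ \psi(0)=1}\ \max_{z\in\lambda(A)}\bigl(|\psi(z)|+|\psi'(z)|\bigr) \tag{3}$$

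if the last Lanczos polynomial has simple zeros. The derivative appears because TFQMR squares this polynomial and thereby doubles its zeros. The matrix $S$ transforms the Hessenberg matrix of the complete run to Jordan form, and its condition number $\kappa_2(S)$ is not controlled by $A$. Moreover, (3) assumes exact arithmetic and relies on look-ahead to pass breakdowns.

Even in exact arithmetic, eigenvalues alone do not govern Lanczos-based methods [5]. A random shadow vector excludes exact breakdown of the Lanczos process [14], but this fact gives no rate. For Hermitian matrices, rounding errors are well understood through the work of Paige [16] and Greenbaum [10]. The computed iteration obeys a bound of type (2) on tiny intervals about the eigenvalues, and for regular spectral distributions the Lanczos process is even forward stable [3]. The non-Hermitian analyses of Bai [1] and of Tong and Ye [22] involve quantities produced by the run. Sleijpen and van der Vorst [20] study the accuracy of the coefficients in product methods. We know of no published a priori convergence theorem for TFQMR or CGS in floating-point arithmetic.

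In this paper, we prove such a theorem. The recurrences are left unchanged, no look-ahead is used, and only the starting vectors are perturbed. For diagonalizable $A$, and with $\Theta$ as in the abstract, we obtain with high probability

$$\|b-A\hat x_m\|\le\Theta^C\bigl(\varepsilon_m(K)+\mathbf u\bigr)\|b\|. \tag{4}$$

Here $\hat x_m$ is the computed iterate, $\mathbf u\le\Theta^{-C}$ is the size of the local errors, and $K$ consists of the disks of radius $\Theta^{-50}$ about the eigenvalues. Each step costs one product with $A$, as in GMRES. The constant $C$ is absolute but large, so (4) is a statement about the growth of the required precision and not a numerical estimate for double precision.

The proof starts from the double zeros behind (3). For arbitrary starting vectors, the recurrences conserve a polynomial, which for the standard start is the square of the minimal polynomial of $A$. Our perturbation splits each double zero into two simple ones. These pairs determine the rate of convergence, and their separation limits the growth of rounding errors.

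Several ideas are borrowed. Matrix identities and commuting vector fields of the kind used in §3 are standard for discrete integrable systems; see Moser and Veselov [15], Ragnisco [17], and, for closely related maps, Hone, Kuznetsov, and Ragnisco [12]. Slow error growth in integrable systems is a theme of [11]. Bounding the probability of ill-conditioning by the degree of a hypersurface goes back to Demmel [4] and earlier work cited there.

We proceed as follows. In §2 we state the algorithm and our assumptions, and in §3 we derive the invariant. In §4 and §5 we bound the recurrence coefficients and the associated polynomials. The propagation of errors is studied in §6. The convergence results are proved in §7, and §8 contains a counterexample for the standard start.

Vectors and matrices may be real or complex, $\|\cdot\|$ is the Euclidean norm, and $[X,Y]:=XY-YX$. We always assume that $\Theta$ exceeds a sufficiently large absolute constant. We write $x\lesssim y$ if $x\le\Theta^c y$ with an absolute constant $c$, and $O^*(y)$ denotes a quantity of norm $\lesssim y$. Constants in $O(\cdot)$ are also absolute. In particular, no constant depends on an iteration index.

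## §2. The TFQMR Algorithm with a Randomized Start

Let vectors $w,x_0,u_0,v_0$ be given, and set $r_0:=b-Ax_0$ and $\rho_0:=w^Tr_0$. The TFQMR algorithm [8] runs, for $n=0,1,\dots$, the CGS recurrences

$$\begin{aligned}
\alpha_n&=\rho_n/(w^Tv_n), & q_n&=u_n-\alpha_nv_n,\\
r_{n+1/2}&=r_n-\alpha_nAu_n, & r_{n+1}&=r_{n+1/2}-\alpha_nAq_n,\\
\rho_{n+1}&=w^Tr_{n+1}, & \beta_n&=\rho_{n+1}/\rho_n,\\
u_{n+1}&=r_{n+1}+\beta_nq_n,\qquad & v_{n+1}&=Au_{n+1}+\beta_n(Aq_n+\beta_nv_n).
\end{aligned} \tag{5}$$

A *breakdown* occurs if $\rho_n=0$ or $w^Tv_n=0$. Put $y_{2n+1}:=u_n$ and $y_{2n+2}:=q_n$. Starting from $\tau_0=\|r_0\|$, $\theta_0=\eta_0=0$, and $d_0=0$, the iterates with $m=2n+1,\,2n+2$ are given by

$$\begin{aligned}
&\theta_m=\|r_{m/2}\|/\tau_{m-1},\quad c_m=(1+\theta_m^2)^{-1/2},\quad \tau_m=\tau_{m-1}\theta_mc_m,\quad \eta_m=c_m^2\alpha_n,\\
&d_m=y_m+(\theta_{m-1}^2\eta_{m-1}/\alpha_n)\,d_{m-1},\qquad x_m=x_{m-1}+\eta_md_m.
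\end{aligned} \tag{6}$$

If $\tau_m=0$, then $x_m$ is kept as the final iterate. The *standard start* is $u_0=r_0$, $v_0=Ar_0$.

We scale (1) so that $\|A\|\le1$ and $\|b\|=1$. We assume that $A=\sum_{j=1}^l\lambda_jE_j$ is diagonalizable, with distinct eigenvalues $\lambda_j$ and spectral projectors $E_j$, and that

$$N\le\Theta,\qquad \|E_j\|\le\Theta,\qquad |\lambda_j|\ge1/\Theta,\qquad |\lambda_i-\lambda_j|\ge1/\Theta\quad(i\ne j). \tag{7}$$

The eigenvalues may have any multiplicity.

Let $w_*$ be any vector with $\|w_*\|\le1$; the customary choice is $w_*=\bar b$. Let $g_1,\dots,g_4$ be independent and uniformly distributed in $[-1,1]^N$. The *randomized start* is

$$w=w_*+\frac{g_1}\Theta,\quad x_0=\frac{g_2}\Theta,\quad u_0=r_0+\sigma g_3,\quad v_0=Ar_0+\sigma g_4,\quad \sigma:=\Theta^{-140}. \tag{8}$$

Note that $\|w\|,\|r_0\|\le2$, and that real problems remain real.

We call rounding errors *$\mathbf u$-admissible* if the operations $x+\alpha y$, $Ay$, and $w^Ty$ are performed with errors of at most

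$$\mathbf u(\|x\|+|\alpha|\,\|y\|),\qquad \mathbf u\|y\|,\qquad \mathbf u\|w\|\,\|y\|,$$

respectively, and if norms and scalar operations have relative errors of at most $\mathbf u$, with real results remaining real. The errors are otherwise arbitrary and may depend on the $g_i$. Floating-point arithmetic without overflow or underflow satisfies this model, with $\mathbf u$ equal to $O(N^{3/2})$ times the unit roundoff. Computed quantities carry a hat. Arithmetic is exact in §§3–6.

Finally, since (2) is submultiplicative in $m$, the *convergence factor* of $K$ satisfies

$$\gamma(K):=\lim_{m\to\infty}\varepsilon_m(K)^{1/m}=\inf_{m\ge1}\varepsilon_m(K)^{1/m}\le1. \tag{9}$$

## §3. An Invariant of the Recurrences

In this section, we consider one step of (5) for arbitrary vectors $r,u,v$ with $\rho=w^Tr\ne0$. Primes mark the quantities of the next step.

Write $\langle y\rangle:=w^T(zI-A)^{-1}y$, so that $\langle Ay\rangle=z\langle y\rangle-w^Ty$. We define the rational functions

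$$R:=\frac{z\langle r\rangle}\rho,\qquad U:=\frac12+\frac{\langle Au\rangle}\rho,\qquad V:=\frac{\langle v\rangle}\rho,\qquad \Delta:=U^2-RV,$$

and the matrices

$$L(z):=\begin{bmatrix}-U&R\\-V&U\end{bmatrix},\qquad T(z):=\begin{bmatrix}1&0\\1&\beta\end{bmatrix}\begin{bmatrix}1&-\alpha z\\0&1\end{bmatrix}=\begin{bmatrix}1&-\alpha z\\1&\beta-\alpha z\end{bmatrix}. \tag{10}$$

Note that $L^2=\Delta I$ and $\det T=\beta$.

**Lemma 1.** *If $w^Tv\ne0$ and $\beta\ne0$, then $L'=TLT^{-1}$. In particular, the step does not change $\Delta$. Moreover, $Q:=U-\alpha zV$ satisfies*

$$Q=U'-R',\qquad V'=U'+Q+\beta V,\qquad \Delta=Q^2-\beta R'V. \tag{11}$$

**Proof:** Since $\alpha w^Tv=\rho$, we have $Q=-\frac12+\langle Aq\rangle/\rho$, and hence

$$R-\alpha z(U+Q)=z\langle r-\alpha A(u+q)\rangle/\rho=\beta R'.$$

Successive conjugation by the two factors in (10) therefore takes $L$ to

$$\begin{bmatrix}-Q&\beta R'\\-V&Q\end{bmatrix}\quad\text{and then to}\quad\begin{bmatrix}-R'-Q&R'\\-R'-2Q-\beta V&R'+Q\end{bmatrix}.$$

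The first matrix gives the last identity in (11). The other two follow from $R'=1+\langle Ar'\rangle/\rho'$ and the last line of (5), and they show that the second matrix is $L'$. ■

For the standard start, $U=R-\frac12$ and $V=R-1$, so that $\Delta\equiv\frac14$. The conserved polynomial $4\Delta\prod_j(z-\lambda_j)^2$ then has a double zero at each eigenvalue. If the Lanczos process runs for $l$ steps, it is a multiple of the last basis polynomial in [7, (57)].

The matrix $T$ also describes the vectors. With $p:=A^{-1}v$, the recurrences (5) read, in each of the $N$ coordinates,

$$\begin{bmatrix}E_jr'&E_ju'\\E_ju'&E_jp'\end{bmatrix}=T(\lambda_j)\begin{bmatrix}E_jr&E_ju\\E_ju&E_jp\end{bmatrix}T(\lambda_j)^T. \tag{12}$$

Next, we regard the step as a map of matrix functions. A superscript $(j)$ denotes the residue at $\lambda_j$. Thus

$$R^{(j)}=\frac{\lambda_jw^TE_jr}\rho,\qquad U^{(j)}=\frac{\lambda_jw^TE_ju}\rho,\qquad V^{(j)}=\frac{w^TE_jv}\rho. \tag{13}$$

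Let $\mathcal M$ be the affine space of all functions

$$L=L_\infty+\sum_{j=1}^l\frac{L^{(j)}}{z-\lambda_j},\qquad L_\infty:=\begin{bmatrix}-1/2&1\\0&1/2\end{bmatrix},$$

with $\operatorname{tr}L^{(j)}=0$ and $L(0)_{12}=0$. Its tangent vectors have the same form without the term $L_\infty$. For scalar and matrix functions, we set $\|X\|_*:=\sum_j\|X^{(j)}\|$.

Assume that $E_j^Tw\neq0$ for all $j$, as is almost surely the case for (8). By (13), every $L\in\mathcal M$ then comes from a triple $(r,u,v)$. Furthermore,

$$1/\alpha=\sum_jV^{(j)},\qquad \beta=1-\alpha\sum_j\bigl(2U^{(j)}-\alpha\lambda_jV^{(j)}\bigr). \tag{14}$$

Hence $\mathcal F(L):=L'$ is a rational map of $\mathcal M$. We call $L$ *regular* if both quantities (14) are nonzero.

Define

$$W_j(L):=[L,K_j],\qquad K_j:=\frac{L^{(j)}}{z-\lambda_j}+k_jL_\infty,\qquad k_j:=\frac{R^{(j)}}{\lambda_j},\qquad \chi_j:=\frac{2U^{(j)}-R^{(j)}}{\lambda_j}.$$

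The matrix $K_j(0)$ is lower triangular with diagonal $(\chi_j/2,-\chi_j/2)$. Since $W_j(L)$ also has only simple poles and vanishes at infinity, it is tangent to $\mathcal M$. Let $\partial_j$ denote differentiation in this direction.

**Lemma 2.** *At every regular $L$, we have $D\mathcal F(L)\,W_j(L)=W_j(L')$ and*

$$\frac{\partial_j\alpha}\alpha=\frac{(k_j-\chi_j)-(k_j'-\chi_j')}2,\qquad \frac{\partial_j\beta}\beta=\chi_j'-\chi_j. \tag{15}$$

**Proof:** Put $Z:=TK_j-K_j'T$. Differentiation of $L'=TLT^{-1}$ gives

$$\partial_jL'-W_j(L')=[L',(Z-\partial_jT)T^{-1}]. \tag{16}$$

By Lemma 1, $Z$ has no pole at $\lambda_j$, and so $Z=Z_0+zZ_1$. Let $\mathbf 1:=[1\ \ 1]^T$. The coefficient of $z$ in $T$ is $T_1=-\alpha\mathbf 1[0\ \ 1]$. Since $T_1L_\infty=L_\infty T_1=\frac12T_1$, we get $Z_1=\frac12(k_j-k_j')T_1$.

The matrix $Z_0=Z(0)$ is lower triangular with diagonal $(e,-\beta e)$, where $e:=\frac12(\chi_j-\chi_j')$. Moreover, the constant

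$$Z_{11}-Z_{21}=-\beta(K_j)_{21}-[1\ \ {-1}]K_j'\mathbf 1$$

tends to zero as $z\to\infty$, so that $Z_{21}=e$. Altogether,

$$Z=eT+a\,\frac{\partial T}{\partial\alpha}+\tilde a\,\frac{\partial T}{\partial\beta},$$

where $a/\alpha$ and $\tilde a/\beta$ are the right-hand sides in (15).

The term $eT$ does not contribute to (16). Since $[0\ \ 1]T^{-1}=\beta^{-1}[-1\ \ 1]$, the right-hand side of (16) is the commutator of $L'$ with

$$\beta^{-1}\,t(z)\,[-1\ \ 1],\qquad t(z):=-(a-\partial_j\alpha)\,z\,\mathbf 1+(\tilde a-\partial_j\beta)\,[0\ \ 1]^T.$$

For any vector $t$, the commutator of $L_\infty$ with $t\,[-1\ \ 1]$ equals $t_2\,\mathbf 1[-1\ \ 1]$. The left-hand side of (16) vanishes at infinity. The terms of order $z$ therefore give $\partial_j\alpha=a$, and then the constant terms give $\partial_j\beta=\tilde a$. Thus (15) holds, and (16) is zero. ■

We also need an eigenvector of $L$. Near infinity, choose $\sqrt\Delta=\frac12+\cdots$ and put

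$$\mu:=\frac V{U+\sqrt\Delta}=\frac1{\alpha z}+\cdots.$$

Then $[1\ \ \mu]^T$ spans the eigenspace of $L$ for the eigenvalue $-\sqrt\Delta$. By Lemma 1,

$$T\begin{bmatrix}1\\\mu\end{bmatrix}=(1-\alpha z\mu)\begin{bmatrix}1\\\mu'\end{bmatrix},\qquad\text{and hence}\qquad \mu=\frac1{\alpha z-\beta/(1-\mu')}. \tag{17}$$

## §4. Bounds for the Recurrence Coefficients

We now use the randomized start (8), and we attach the index $n$ to the quantities of §3. First, we locate the zeros of $\Delta$. Let $h_j$ be a fixed unit eigenvector of $A$ for $\lambda_j$.

**Lemma 3.** *With probability at least $1-4\Theta^{-3/2}$, we have $|\rho_0|\ge\Theta^{-9}$, $|w^Th_j|\ge\Theta^{-4}$ for all $j$, and*

$$\Delta(z)=\frac14\prod_{j=1}^l\frac{(z-z_j^+)(z-z_j^-)}{(z-\lambda_j)^2},\qquad z_j^\pm=\lambda_j\pm\omega_j\bigl(1+O(\Theta^{-5})\bigr), \tag{18}$$

*where $\Theta^{-80}\le|\omega_j|\le\Theta^{-57}$.*

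**Proof:** Let $g$ be uniform in $[-1,1]^N$, let $c\in\mathbf C$, and let $0\ne y\in\mathbf C^N$. By conditioning on all coordinates of $g$ except one where $|y_i|$ is largest, we see that $|c+y^Tg|\ge\Theta^{-3}\|y\|$ fails with probability at most $\Theta^{-5/2}$. We apply this successively to $g_1$, $g_2$, and $g_4$, using $\|E_j^Tw\|\ge|w^Th_j|$ and $\|A^Tw\|\ge|\lambda_1w^Th_1|$. With the stated probability, we obtain for all $j$

$$|w^Th_j|\ge\Theta^{-4},\quad |w^TE_jr_0|\ge\Theta^{-9},\quad|\rho_0|\ge\Theta^{-9},\quad|w^TE_j(2\lambda_jg_3-g_4)|\ge\Theta^{-7}. \tag{19}$$

Set $f:=\langle Ag_3\rangle/\rho_0$ and $\tilde f:=\langle g_4\rangle/\rho_0$. Then $U_0=R_0-\frac12+\sigma f$ and $V_0=R_0-1+\sigma\tilde f$, so that

$$\Delta=\tfrac14+\sigma\bigl((2R_0-1)f-R_0\tilde f\bigr)+\sigma^2f^2.$$

All residues of $R_0$, $f$, and $\tilde f$ are bounded by $\Theta^{11}$. Hence $\Omega_j(z):=(z-\lambda_j)^2(1-4\Delta(z))$ is analytic for $|z-\lambda_j|\le1/(2\Theta)$ and bounded there by $\sigma\Theta^{25}=\Theta^{-115}$. By (19),

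$$|\Omega_j(\lambda_j)|=4\sigma\bigl|R_0^{(j)}(2f^{(j)}-\tilde f^{(j)})+\sigma(f^{(j)})^2\bigr|\ge\sigma\Theta^{-19}=\Theta^{-159}.$$

The Schwarz lemma now shows that $\Omega_j(z)=\Omega_j(\lambda_j)(1+O(\Theta^{-5}))$ for $|z-\lambda_j|\le\Theta^{-50}$. On this disk, $\Omega_j$ has an analytic square root, whose value at $\lambda_j$ we call $\omega_j$, and

$$4(z-\lambda_j)^2\Delta=\bigl(z-\lambda_j-\sqrt{\Omega_j}\bigr)\bigl(z-\lambda_j+\sqrt{\Omega_j}\bigr).$$

By Rouché's theorem, each factor has one zero in the disk, and these zeros have the form stated in (18). They account for all zeros of the monic polynomial $4\Delta\prod_j(z-\lambda_j)^2$ of degree $2l$. ■

The $j$th factor in (18) is $1+O(\Theta^{-56})$ for $|z-\lambda_j|\ge1/(2\Theta)$. Let $\Gamma$ be the union of the circles $|z-\lambda_j|=1/(2\Theta)$. It follows that $|\Delta|\ge\frac18$ on $\Gamma\cup\{0\}$, and that every zero $\xi$ of $\Delta$ satisfies

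$$\Bigl|\frac{d\Delta}{dz}(\xi)\Bigr|\ge1,\qquad\operatorname{dist}(\xi,\lambda(A))\ge\Theta^{-81}. \tag{20}$$

Next, we show that the iteration stays away from breakdown.

**Lemma 4.** *With probability at least $1-1/\Theta$, the conclusions of Lemma 3 hold, the recurrences (5) do not break down, and*

$$\|L_n\|_*\lesssim1,\qquad|\alpha_n|^{\pm1}\lesssim1,\qquad|\beta_n|^{\pm1}\lesssim1\qquad\text{for }0\le n\le\Theta. \tag{21}$$

**Proof:** Fix $g_1$ with $w^Th_j\ne0$ for all $j$, and put $g:=(g_2,g_3,g_4)$. If $g$ is allowed to be complex, the rational map $g\mapsto L_0$ is onto $\mathcal M$. The point given by

$$R=\frac z{z-\lambda_1},\qquad U=\frac R2,\qquad V=\frac1{z-\lambda_1}$$

is a fixed point of $\mathcal F$ with $\alpha=\beta=1$. Hence all $1/\alpha_n$ and $\beta_n$ are nonzero rational functions of $g$, and almost surely there is no breakdown.

By (17), the series $\mu_0=\sum_{i\ge0}a_iz^{-i-1}$ has the continued fraction

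$$\mu_0=\cfrac{1/\alpha_0}{z-\cfrac{\beta_0/\alpha_0}{1-\cfrac{1/\alpha_1}{z-\cdots}}}.$$

Let $H_n^k:=\det[a_{k+i+j}]_{i,j=0}^{n-1}$ and $H_0^k:=1$. For a fraction of this form with nonzero coefficients, it is classical [13, §7.1] that all $H_n^0$ and $H_n^1$ are nonzero, and that

$$\frac1{\alpha_0}=H_1^0,\qquad\frac{\beta_{n-1}}{\alpha_{n-1}}=\frac{H_n^1H_{n-1}^0}{H_{n-1}^1H_n^0},\qquad\frac1{\alpha_n}=\frac{H_{n+1}^0H_{n-1}^1}{H_n^0H_n^1}\qquad(n\ge1). \tag{22}$$

In the entries of $L_0$, the coefficient of $z^{-i}$ is a polynomial of degree at most $i$ in the residues. This property is preserved by sums and products, and by reciprocals and square roots of series with nonzero constant term. Thus $a_i$ has degree at most $i+1$. It follows that $\rho_0^{n(n+1)}H_n^k$, $k=0,1$, is a nonzero polynomial in $g$ of degree at most $n(n+1)$.

For a nonzero polynomial $P$ of degree at most $d$ in one variable, the inequality $|dP/dt|>\Theta^8|P|$ can hold only within distance $d\Theta^{-8}$ of a zero. For $t$ uniform in $[-1,1]$, this has probability at most $d^2\Theta^{-8}$. We apply this to each of the $3N$ variables and to each of the above polynomials with $n\le\Theta+2$. The total probability of failure is $O(\Theta^{-2})$.

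Outside this event and the exceptional event of Lemma 3, (22) shows that the gradients of $\log\alpha_n$ and $\log\beta_n$ with respect to $g$ are $O^*(1)$ for $n\le\Theta+1$. Also, $\|L_0\|_*\lesssim1$.

Every tangent vector $X$ at $L_0$ is produced by a complex variation of $g$ of norm $\lesssim\|X\|_*$. Indeed, by (13), we may vary $r_0$ by

$$\rho_0\sum_j\frac{X_{12}^{(j)}}{\lambda_jw^Th_j}\,h_j,$$

which leaves $\rho_0$ fixed since $X(0)_{12}=0$. We vary $u_0$ and $v_0$ along the $h_j$ in the same way, and we then solve (8) for $g$, using $\|A^{-1}\|\le\Theta^3$.

Consequently, the derivatives of $\log\alpha_n$ and $\log\beta_n$ in the direction $W_j(L_0)$ are $O^*(1)$. By Lemma 2 and the chain rule, they are given by (15) at $L_n$. Summation over $n$ telescopes and bounds $k_j$ and $\chi_j$ at every step. Therefore

$$\|R_n\|_*+\|U_n\|_*\lesssim1\qquad(n\le\Theta+2).$$

The coefficient of $1/z$ in $\Delta$ is $\sum_jU_n^{(j)}-1/\alpha_n$. It is independent of $n$, and so $|1/\alpha_n|\lesssim1$. From (11) and $\alpha_nzV_n=U_n-Q_n$, we now obtain, in this order,

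$$\|Q_n\|_*\lesssim1,\qquad|\alpha_n|\,\|V_n\|_*\lesssim1,\qquad\|V_n\|_*\lesssim1,\qquad|\beta_n|\,\|V_n\|_*\lesssim1. \tag{23}$$

The first three bounds hold for $n\le\Theta+1$ and the last for $n\le\Theta$.

Finally, let $\xi$ be a zero of $\Delta=U_n^2-R_nV_n$. Then $|U_n(\xi)|^2\lesssim\|V_n\|_*$. Differentiating $\Delta$ and using (20), we get

$$1\lesssim\|V_n\|_*^{1/2}+\|V_n\|_*,$$

and hence $\|V_n\|_*\gtrsim1$. The same argument for $\Delta=Q_n^2-\beta_nR_{n+1}V_n$ gives $|\beta_n|\,\|V_n\|_*\gtrsim1$. Together with (23), these two bounds prove (21). ■

In §5 and §6 we assume that the event of Lemma 4 occurs.

## §5. Bounds for the Transfer Polynomials

For each $j$, we introduce a variable $\zeta$ by

$$z=\frac{z_j^++z_j^-}2+\frac{z_j^+-z_j^-}4\,(\zeta+\zeta^{-1}). \tag{24}$$

Let $G_j$ be the image of the annulus $e^{-1/\Theta}\le|\zeta|\le e^{1/\Theta}$. It is a filled ellipse with foci $z_j^\pm$. By (18), it contains $\lambda_j$ and lies within distance $\Theta^{-50}$ of $\lambda_j$. We set

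$$G:=\bigcup_{j=1}^lG_j,\qquad\gamma:=\gamma(G),\qquad T_{n,k}:=T_{n-1}\cdots T_{k+1}T_k.$$

Here $T_k$ is the matrix (10) for step $k$, and $T_{k,k}:=I$.

**Theorem 5.** *For $0\le k\le n\le\Theta$,*

$$\max_{z\in G}\|T_{n,k}(z)\|\lesssim|\rho_n/\rho_k|^{1/2} \tag{25}$$

*and*

$$\gamma^{2n}\lesssim|\rho_n|\lesssim\gamma^{2n}. \tag{26}$$

**Proof:** By (18), the branch of $\sqrt\Delta$ with value $\frac12$ at infinity is single-valued outside the segments $[z_j^-,z_j^+]$. Fix $j$. In the variable (24), with $|\zeta|>1$, we have

$$\sqrt\Delta=\frac{(z_j^+-z_j^-)(\zeta-\zeta^{-1})}{8(z-\lambda_j)}\,\phi(z),$$

where $\phi$ is analytic and close to $1$ for $|z-\lambda_j|\le1/(2\Theta)$. This formula continues $\sqrt\Delta$ to the annulus $\mathcal A:=\{1/\Theta\le|\zeta|\le\Theta\}$, on which it changes sign under $\zeta\mapsto1/\zeta$.

The matrices $P_n:=\frac12(I-L_n/\sqrt\Delta)$ are projectors of rank one, and $P_n(1/\zeta)=I-P_n(\zeta)$. By (18) and (21), $(\zeta-\zeta^{-1})P_n$ is analytic and $O^*(1)$ on $\mathcal A$.

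Write $T:=T_{n,k}$, $\varrho:=\det T=\rho_n/\rho_k$, and $Y:=TP_k=P_nT$. Then

$$T=Y(\zeta)+Y(1/\zeta),\qquad\|Y(\zeta)\|\,\|Y(1/\zeta)\|=|\varrho|\,\|P_k(\zeta)\|\,\|P_n(\zeta)\|. \tag{27}$$

For the second identity, note that a $2\times2$ matrix has the same norm as its adjugate, and that the adjugate of $T(I-P_k)$ is $\varrho P_kT^{-1}$. If $P_k=xy^T$, then both sides equal $|\varrho|\,\|Tx\|\,\|y\|\,\|x\|\,\|y^TT^{-1}\|$.

Consider the subharmonic function

$$\Phi(\zeta):=\log\bigl(|\varrho|^{-1/2}\,\|(\zeta-\zeta^{-1})Y(\zeta)\|\bigr),\qquad\zeta\in\mathcal A.$$

Estimating the factors of $T$ and $\varrho$ one at a time by (21), we get $\Phi\le M$ with $0<M=O(\Theta\log\Theta)$. The function $\tilde\Phi:=\max(\Phi,-M)$ is subharmonic, and $|\tilde\Phi|\le M$. In view of (27),

$$\tilde\Phi(\zeta)+\tilde\Phi(1/\zeta)\le O(\log\Theta). \tag{28}$$

Now let $\zeta_0=te^{i\vartheta_0}$ with $t=e^{\pm1/\Theta}$. On the outer circle of $\mathcal A$, the harmonic measure of $\zeta_0$ has the density

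$$\frac12+\frac{\log t}{2\log\Theta}+2\sum_{p\ge1}\frac{(\Theta t)^p-(\Theta t)^{-p}}{\Theta^{2p}-\Theta^{-2p}}\cos p(\vartheta-\vartheta_0)=\frac12+O(1/\Theta)$$

with respect to $d\vartheta/2\pi$. The same holds on the inner circle, with $1/t$ in place of $t$. Since $\zeta\mapsto1/\zeta$ exchanges the two circles, (28) yields

$$\Phi(\zeta_0)\le O(\log\Theta)+O(M/\Theta)=O(\log\Theta).$$

As $|\zeta_0-\zeta_0^{-1}|\ge1/\Theta$, we conclude that

$$\|Y(\zeta)\|\lesssim|\varrho|^{1/2}\qquad\text{for }|\zeta|=e^{\pm1/\Theta}. \tag{29}$$

By (27), this proves (25) on the boundary of $G_j$, and the maximum principle extends it to $G_j$.

For (26), we take $k=0$ and $n\geq1$, and we recall that $\Theta^{-9}\le|\rho_0|\le4$. The $(1,1)$ entry of $T_{n,0}$ lies in $\mathcal P_n$ and equals $1$ at the origin. Hence (9) and (25) give $\gamma^n\lesssim|\varrho|^{1/2}$.

For the reverse inequality, let $F(z)$ be the $(2,2)$ entry of $T_{n,0}P_0$, which is analytic outside the interior of $G$. For large $z$, the range of $P_0$ is spanned by $[1\ \ \mu_0]^T$, and (17) gives

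$$F=(P_0)_{12}\,\mu_n\prod_{i=0}^{n-1}(1-\alpha_iz\mu_i).$$

Thus $F$ vanishes to order at least $n+1$ at infinity.

At the origin, $R_0(0)=0$, and so $U_0(0)^2=\Delta(0)$. Here $U_0(0)=-\frac12+\sigma f(0)$ is close to $-\frac12$, while $\sqrt\Delta(0)$ is close to $\frac12$. Hence $U_0(0)=-\sqrt\Delta(0)$, which means that $P_0(0)$ fixes $[0\ \ 1]^T$. Since $T_i(0)$ multiplies this vector by $\beta_i$, we obtain $F(0)=\varrho$.

For $p\ge1$ and $\psi\in\mathcal P_{pn}$ with $\psi(0)=1$, we apply the maximum principle to $\psi F^p$ in the exterior of $G$. With (29), this gives

$$|\varrho|\le\varepsilon_{pn}(G)^{1/p}\max_{\partial G}|F|\lesssim\varepsilon_{pn}(G)^{1/p}\,|\varrho|^{1/2}.$$

Letting $p\to\infty$, we arrive at $|\varrho|^{1/2}\lesssim\gamma^n$. ■

## §6. The Propagation of Errors

Lemma 4 bounds the derivative of one step by a power of $\Theta$. We now show that the same is true for a product of up to $\Theta$ steps.

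**Lemma 6.** *Let $X_k$ be a tangent vector of $\mathcal M$, and let $X_{n+1}:=D\mathcal F(L_n)X_n$ for $n\ge k$. Then $\|X_n\|_*\lesssim\|X_k\|_*$ for $0\le k\le n\le\Theta$.*

**Proof:** Let $L=L_n$, let $X$ be any tangent vector, and let $\delta:=\operatorname{tr}(LX)$ be the corresponding variation of $\Delta=\frac12\operatorname{tr}L^2$. Put $\|\delta\|_\Gamma:=\max_\Gamma|\delta|$. We first show that

$$X=\sum_jt_jW_j(L)+X^\perp,\qquad|t_j|\lesssim\|X\|_*,\qquad\|X^\perp\|_*\lesssim\|\delta\|_\Gamma. \tag{30}$$

Since $L$ and $X$ have trace zero, $LX+XL=\delta I$, and therefore $[L,[L,X]]=4\Delta X-2\delta L$. With $Z:=[L,X]/(4\Delta)$, this reads

$$X=[L,Z]+\frac\delta{2\Delta}L. \tag{31}$$

The function $Z$ vanishes at infinity. It is analytic at each $\lambda_j$, because $\Delta$ has a double pole there.

At a zero $\xi$ of $\Delta$, the matrix $L(\xi)$ is nilpotent. In an orthonormal basis in which it is strictly upper triangular, we have

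$$[L(\xi),X(\xi)]=-2X(\xi)_{11}L(\xi)+\delta(\xi)\operatorname{diag}(1,-1).$$

The function $\delta$ is the sum of its principal parts at the $\lambda_j$, which have order at most two. By Cauchy's estimates and (20), $|\delta(\xi)|\lesssim\|\delta\|_\Gamma$. Using (20) again, we find that the residue of $Z$ at $\xi$ has the form $a_\xi L(\xi)+S_\xi$, with $|a_\xi|\lesssim\|X\|_*$ and $\|S_\xi\|\lesssim\|\delta\|_\Gamma$.

Set $a(z):=\sum_\xi a_\xi/(z-\xi)$ and $S(z):=\sum_\xi S_\xi/(z-\xi)$. Comparison of the poles shows that

$$Z=aL+S+\sum_j\frac{t_jL^{(j)}}{z-\lambda_j},\qquad t_j:=-a(\lambda_j),$$

and $|t_j|\lesssim\|X\|_*$. Inserting this into (31), we obtain the decomposition (30) with

$$X^\perp=\frac\delta{2\Delta}L+[L,S]-\kappa\,[L,L_\infty],\qquad\kappa:=\sum_jt_jk_j.$$

The first two terms are $O^*(\|\delta\|_\Gamma)$ on $\Gamma\cup\{0\}$. Since $X^\perp$ is a tangent vector, its $(1,2)$ entry vanishes at the origin. The corresponding entry of $[L(0),L_\infty]$ is $-2U(0)$, and $|U(0)|^2=|\Delta(0)|\ge\frac18$. Hence $|\kappa|\lesssim\|\delta\|_\Gamma$. Thus $X^\perp=O^*(\|\delta\|_\Gamma)$ on $\Gamma$, which bounds its residues and proves (30).

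Since $\mathcal F$ conserves $\Delta$, its derivative conserves $\delta$. Also, $\operatorname{tr}(LW_j(L))=0$. We decompose $X_k$ by (30), and in each subsequent step we apply (30) only to $D\mathcal F(L_n)X_n^\perp$. All these vectors have the same variation $\delta=\operatorname{tr}(L_kX_k)$, for which $\|\delta\|_\Gamma\lesssim\|X_k\|_*$. Furthermore, $\|D\mathcal F(L_n)\|\lesssim1$ by (14) and (21). With Lemma 2, we obtain

$$X_n=\sum_jt_{n,j}W_j(L_n)+X_n^\perp,\qquad\|X_n^\perp\|_*\lesssim\|X_k\|_*,\qquad|t_{n+1,j}-t_{n,j}|\lesssim\|X_k\|_*.$$

The constants are the same in every step. Summation of at most $\Theta$ increments completes the proof. ■

## §7. Convergence Results for the TFQMR Algorithm

We can now prove the main result.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $A$ be diagonalizable, let $\|A\|\le1$ and $\|b\|=1$, and let $\Theta\ge C$ satisfy (7). Run TFQMR with the randomized start (8).*

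*Then, with probability at least $1-1/\Theta$, there is a union $G$ of ellipses $G_j$, with $\lambda_j\in G_j\subset\{|z-\lambda_j|\le\Theta^{-50}\}$, such that the following holds for every $\mathbf u\le\Theta^{-C}$ and all $\mathbf u$-admissible rounding errors. No breakdown occurs in the steps $m\le\Theta$. For $2n\le\Theta$, the computed CGS residuals satisfy*

$$\|\hat r_n-r_n\|\le\Theta^C\mathbf u\,\|r_n\|,\qquad\Theta^{-C}\gamma(G)^{2n}\le\|\hat r_n\|\le\Theta^C\gamma(G)^{2n}. \tag{32}$$

*For $m\le\Theta$, the computed TFQMR iterates satisfy*

$$\|b-A\hat x_m\|\le\Theta^C\bigl(\gamma(G)^m+\mathbf u\bigr)\le\Theta^C\bigl(\varepsilon_m(K)+\mathbf u\bigr), \tag{33}$$

*where $K$ is any compact set containing the disks $|z-\lambda_j|\le\Theta^{-50}$.*

**Proof:** We work on the event of Lemma 4, with $G$ as in §5.

*The recurrences (5).* Put $s_n:=(r_n,u_n,v_n)$. For given coefficients, a step is a linear map $s\mapsto B(\alpha,\beta)s$, and we write $B_n:=B(\alpha_n,\beta_n)$. By (7), (12), and (25),

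$$\|B_{n-1}\cdots B_k\|\lesssim|\rho_n/\rho_k|,\qquad\text{and so}\qquad\tfrac12|\rho_n|\le\|r_n\|\le\|s_n\|\lesssim|\rho_n|. \tag{34}$$

The initial errors are $O^*(\mathbf u)$. Suppose that, for some $n\le\Theta-1$,

$$\|\hat s_k-s_k\|\le\mathbf u^{1/2}|\rho_k|\qquad(0\le k\le n). \tag{35}$$

Let $\hat L_k\in\mathcal M$ be the function formed exactly from $\hat s_k$. Then $\|\hat L_k-L_k\|_*\lesssim\mathbf u^{1/2}$.

Take $C$ large. By (21), (34), and (35), all vectors in step $k$ are $O^*(|\rho_k|)$, and both denominators have modulus $\gtrsim|\rho_k|$. Hence the step does not break down, and the computed coefficients differ from the values (14) at $\hat L_k$ by $O^*(\mathbf u)$. Consequently,

$$\hat s_{k+1}=B\bigl(\alpha(\hat L_k),\beta(\hat L_k)\bigr)\hat s_k+O^*(\mathbf u|\rho_k|), \tag{36}$$

and, since $|\beta_k|\gtrsim1$, we also have $\hat L_{k+1}=\mathcal F(\hat L_k)+O^*(\mathbf u)$.

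By (14) and (21), the first and second derivatives of $\alpha$, $\beta$, and $\mathcal F$ are $O^*(1)$ on the segment from $L_k$ to $\hat L_k$. Taylor's formula therefore gives

$$\hat L_{k+1}-L_{k+1}=D\mathcal F(L_k)(\hat L_k-L_k)+O^*(\mathbf u).$$

The remainders are tangent vectors, because $\mathcal M$ is affine. Lemma 6 thus improves our estimate to $\|\hat L_k-L_k\|_*\lesssim\mathbf u$ for $k\le n$. Returning to (36), we find

$$\hat s_{k+1}-s_{k+1}=B_k(\hat s_k-s_k)+O^*(\mathbf u|\rho_{k+1}|),$$

and (34) yields

$$\|\hat s_{n+1}-s_{n+1}\|\lesssim\mathbf u\,|\rho_{n+1}|. \tag{37}$$

The constant in (37) was derived from (35) alone, and it depends neither on $n$ nor on $C$. For large $C$, (37) therefore implies (35) for $n+1$. By induction, (37) holds throughout. Together with (26) and (34), this proves (32).

*The recurrences (6).* We use the interpretation of (6) as residual smoothing [24]. In the rest of the proof, all vectors and coefficients are the computed ones, and we omit the hats. Let $\alpha_{(m)}$ be the coefficient $\alpha_n$ used in step $m$, and set

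$$\nu_m:=(1+\theta_m^2)^{-1},\qquad \tilde d_m:=\alpha_{(m)}d_m,\qquad\tilde x_m:=x_{m-1}+\tilde d_m,$$

with $\tilde d_0:=0$ and $\tilde x_0:=x_0$. From (6), we get

$$\tau_m=(1+O(\mathbf u))\sqrt{1-\nu_m}\;\tau_{m-1}=(1+O(\mathbf u))\sqrt{\nu_m}\,\|r_{m/2}\| \tag{38}$$

and

$$\begin{aligned}
\tilde d_m&=\alpha_{(m)}y_m+(1-\nu_{m-1})\tilde d_{m-1}+O(\mathbf u)\bigl(\|\alpha_{(m)}y_m\|+\|\tilde d_{m-1}\|\bigr),\\
x_m&=x_{m-1}+\nu_m\tilde d_m+O(\mathbf u)\bigl(\|x_{m-1}\|+\|\tilde d_m\|\bigr).
\end{aligned}$$

Since $\gamma\le1$, the first part of the proof shows that $\alpha_{(m)}y_m$ and $r_{m/2}$ are $O^*(1)$. As $0<\nu_m\le1$, the same is true for $\tilde d_m$ and $x_m$. It follows that $\tilde x_m=\tilde x_{m-1}+\alpha_{(m)}y_m+O^*(\mathbf u)$, and comparison with (5) gives $b-A\tilde x_m=r_{m/2}+O^*(\mathbf u)$. Hence

$$b-Ax_m=(1-\nu_m)(b-Ax_{m-1})+\nu_mr_{m/2}+O^*(\mathbf u). \tag{39}$$

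Using (38) and $\sqrt{(1-\nu_m)m}+\sqrt{\nu_m}\le\sqrt{m+1}$, we obtain by induction

$$\|b-Ax_m\|\le(1+O(\mathbf u))^{m+1}\sqrt{m+1}\;\tau_m+O^*(\mathbf u).$$

Finally, let $n:=\lfloor m/2\rfloor$. By (38), $\tau_m\le2\|r_n\|$. By (21), (26), (34), and (37), we have $\|r_n\|\lesssim\gamma^{2n+2}\le\gamma^m$. This proves the first inequality in (33). The second follows from (9) and $G\subset K$. ■

We remark that $G$ does not depend on the rounding errors. By (32), all admissible runs follow the same geometric progression, up to a power of $\Theta$. The tiny ellipses play the role of Greenbaum's intervals [10]. By (33), $\log_2(1/\epsilon)+O(\log\Theta)$ bits suffice for a residual of size $\epsilon$, provided that $\Theta^C\varepsilon_m(K)\le\epsilon/2$ for some $m\le\Theta$.

Diagonalizability and separation of the eigenvalues can be produced by perturbing the matrix. Let $\mathcal G$ have independent complex Gaussian entries with mean zero and variance $1/N$. Banks, Garza-Vargas, Kulkarni, and Srivastava [2, Theorem 1.4] proved the following. If $\|A_0\|\le1$ and $0<t<\frac12$, then, with probability at least $1-12/N$, we have $\|\mathcal G\|\le4$, the matrix $A_0+t\mathcal G$ has eigenvector condition number at most $N^2/t$, and its eigenvalues are at least $t^4/N^5$ apart.

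We denote by $\Lambda_\delta(A_0):=\{z:\sigma_{\min}(zI-A_0)\le\delta\}$ the $\delta$-pseudospectrum.

**Corollary 8.** *Let $A_0$ be any nonsingular matrix with $\|A_0\|\le\frac12$, let $\|b\|=1$, and let $0<\delta\le\frac12\sigma_{\min}(A_0)$. Let $\Theta\ge\max\{C,(8N/\delta)^5\}$, and apply TFQMR with the start (8) to $A:=A_0+\frac\delta8\mathcal G$. Then, with probability at least $1-12/N-1/\Theta$,*

$$\|b-A_0\hat x_m\|\le2\Theta^C\bigl(\varepsilon_m(\Lambda_\delta(A_0))+\mathbf u\bigr)+\delta\|A_0^{-1}\|$$

*for all $m\le\Theta$, all $\mathbf u\le\Theta^{-C}$, and all $\mathbf u$-admissible rounding errors.*

**Proof:** On the event described above, $\|A-A_0\|\le\delta/2$, $\|A\|\le1$, and (7) holds. The eigenvalues of $A$ lie in $\Lambda_{\delta/2}(A_0)$, and $\Theta^{-50}\le\delta/2$. Hence we may take $K=\Lambda_\delta(A_0)$ in (33). It remains to add the term

$$\|(A-A_0)\hat x_m\|\le\tfrac\delta2\|A^{-1}\|\,\|A\hat x_m\|\le\delta\|A_0^{-1}\|\bigl(1+\|b-A\hat x_m\|\bigr).\qquad■$$

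The quantity $\varepsilon_m(\Lambda_\delta(A_0))$ is the one that appears in the pseudospectral bound for GMRES [23]. The perturbation used here is dense, but the proof needs only its norm and (7). Sparse perturbations that yield bounds of the type (7) are constructed by Shah, Srivastava, and Zeng [19], who apply them to GMRES.

## §8. A Counterexample for the Standard Start

In this section, we show that the perturbation of $u_0$ and $v_0$ cannot be omitted, even for positive definite matrices. Consider

$$A=\operatorname{diag}\Bigl(1,1,\frac1{4N},\frac2{4N},\dots,\frac{N-2}{4N}\Bigr),\qquad b=w_*=N^{-1/2}[1\ \cdots\ 1]^T. \tag{40}$$

Then (7) holds with $\Theta=4N$. By Theorem 7, applied with Chebyshev polynomials, the randomized start reaches any fixed negative power of $N$ in $O(\sqrt N\log N)$ steps with $O(\log N)$ bits, where the constants depend on the power.

**Theorem 9.** *Let $0<\mathbf u\le\frac12$ and $m_0:=\lceil4\log_3(N/\mathbf u)\rceil$, and assume that $N\ge32m_0^2$. Apply TFQMR to (40) with the start (8), but with $\sigma=0$. Then, for every choice of $g_1$ and $g_2$, there are $\mathbf u$-admissible rounding errors such that*

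$$\|b-A\hat x_m\|\ge\frac1{25m_0}\qquad(0\le m\le2N-2),$$

*and the next step breaks down.*

**Proof:** All entries of $w$ and $r_0$ are at least $\frac12N^{-1/2}$. Let $E$ be the orthogonal projector onto the first two coordinates, and let $h$ be a real unit vector with $Eh=h$ and $w^Th=0$.

We choose the errors as follows. The initial residual is computed as $\hat r_0=r_0\pm\mathbf uh$, with the sign chosen so that $|h^T\hat r_0|\ge\mathbf u$. Every later product with $A$ is replaced by the product with $\tilde A:=A-\mathbf u(E-hh^T)$. All other operations are exact.

The run is then exact TFQMR for $\tilde A$ with the standard start. Thus [8]

$$\hat r_n=\phi_n(\tilde A)^2\hat r_0,\qquad\hat r_{n+1/2}=\phi_n(\tilde A)\phi_{n+1}(\tilde A)\hat r_0,$$

where the $\phi_n$ are the orthogonal polynomials for $\psi\mapsto w^T\psi(\tilde A)\hat r_0$, normalized by $\phi_n(0)=1$.

This functional is a positive measure on $N-1$ points, namely $1-\mathbf u$ and the eigenvalues in $(0,\frac14)$. Hence the first breakdown is $\rho_{N-1}=0$. For $n\le N-1$, the zeros of $\phi_n$ lie in $(0,1-\mathbf u]$, and at most one of them exceeds $\frac14$. Therefore $|\phi_n(1)|\ge3^{n-1}\mathbf u$. Since $h^T\tilde A=h^T$, it follows that

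$$\|\hat r_{k/2}\|\ge3^{k-2}\mathbf u^3\qquad(0\le k\le2N-2). \tag{41}$$

The last $N-2$ coordinates are free of local errors. By the exact forms of (38) and (39), the residual $b-A\hat x_m$ agrees in these coordinates with the convex combination

$$\sum_{k=0}^m\pi_k\hat r_{k/2},\qquad\pi_k:=\frac{\hat\tau_m^2}{\|\hat r_{k/2}\|^2}.$$

Since $\hat\tau_m\le2$, (41) shows that the terms with $k>m_0$ have total norm and total weight at most $18N^{-4}$. In the last $N-2$ coordinates, the remaining terms equal $\psi(A)r_0$ for a real $\psi\in\mathcal P_{m_0}$ with $\psi(0)\ge\frac12$.

By Markov's inequality, $|\psi|\ge\frac14$ on a subinterval of $[0,\frac14]$ of length $1/(16m_0^2)$. This interval contains at least $N/(4m_0^2)-4\ge N/(8m_0^2)$ eigenvalues of $A$. Hence

$$\|b-A\hat x_m\|\ge\frac1{8\sqrt8\,m_0}-\frac{18}{N^4}\ge\frac1{25m_0}.\qquad■$$

In particular, if $\mathbf u$ is any fixed negative power of $N$, then admissible rounding errors can keep the residual of the standard iteration above a multiple of $1/\log N$ until it breaks down.
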